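\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}

\title{The asymptotically exact Le Cam distance between multinomial and normal experiments with many cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{Ouimet} gave the bound $C_R\,d/\sqrt N$ for the Le Cam distance between the multinomial experiment with $N$ trials and $d+1$ cells, whose probabilities lie within a factor $R$ of each other, and the normal experiment with the same mean and covariance. We determine this distance up to a factor $1+\oo(1)$ when $d\to\infty$, $N/(Rd)\to\infty$ and $R$ stays away from $1$. Both deficiencies are then asymptotic to $2\Phi\big(\kappa (R+1)d/(4\sqrt{RN})\big)-1$, with an explicit constant $\kappa\approx 0.3404$. For the variance-stabilized normal experiment, $\kappa$ is replaced by $\kappa/2$. The lower bound holds for all Markov kernels. It is attained by a kernel that moves a few randomly chosen counts by about $1.466$ standard deviations. We deduce the best constant $C_R$ in the limit of large $d$ and, under the same growth conditions, the distance between density estimation and Gaussian white noise over histogram densities.
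\end{abstract}

\section{Introduction}\label{sec:intro}

For $d\geq 1$, $m:=d+1$ and $R>1$, let
\[
\Theta_R:=\Big\{\bb p\in(0,1)^m:\ \sum_{i=1}^m p_i=1,\ \ \max_i p_i\leq R\min_i p_i\Big\}.
\]
We consider five experiments indexed by $\bb p\in\Theta_R$. To each we attach a number $\gamma$, which will measure its skewness on the square-root scale:
\begin{equation}\label{eq:experiments}
\begin{array}{lll}
\mathscr P: & \mathrm{Multinomial}(N,\bb p), & \gamma=1,\\[1mm]
\widetilde{\mathscr P}: & \bigotimes_{i=1}^m \mathrm{Poisson}(Np_i), & \gamma=1,\\[1mm]
\mathscr Q: & \mathrm{Normal}_m\big(N\bb p,\,N(\mathrm{diag}(\bb p)-\bb p\bb p^\top)\big),\qquad & \gamma=3,\\[1mm]
\widetilde{\mathscr Q}: & \bigotimes_{i=1}^m \mathrm{Normal}(Np_i,Np_i), & \gamma=3,\\[1mm]
\mathscr Q^\star: & \bigotimes_{i=1}^m \mathrm{Normal}(\sqrt{Np_i},1/4), & \gamma=0.
\end{array}
\end{equation}
The last coordinate is redundant in $\mathscr P$ and $\mathscr Q$, but not in the other three.\footnote{We keep all $m$ coordinates in $\widetilde{\mathscr Q}$ and $\mathscr Q^\star$, as \cite{Carter} does. They are written with $d$ coordinates in \cite{Ouimet}, but the last one is needed: without it, the Fisher information for $d=1$ is about $N/p_1$ instead of $N/(p_1p_2)$.}
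The deficiency and the Le Cam distance between $\mathscr E=\{E_{\bb p}\}$ and $\mathscr F=\{F_{\bb p}\}$ are
\[
\delta(\mathscr E,\mathscr F):=\inf_T\sup_{\bb p\in\Theta_R}\|TE_{\bb p}-F_{\bb p}\|,\qquad
\Delta(\mathscr E,\mathscr F):=\max\{\delta(\mathscr E,\mathscr F),\delta(\mathscr F,\mathscr E)\},
\]
where $T$ ranges over Markov kernels and $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|\in[0,1]$. Our aim is to find asymptotic formulas for these quantities when the number of cells is large. The formulas are stated in Section~\ref{sec:main}, and some consequences are drawn in Section~\ref{sec:applications}.

\begin{remark}
We write $\phi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$, and $\Psi(t):=2\Phi(t/2)-1$ for the total variation distance between $Z$ and $Z+t$, $t\geq0$. The Euclidean norm is $|\cdot|$ and the $L^2$ norm of a random variable is $\|\cdot\|_2$. For functions on $\R$, we set $\langle f,h\rangle:=\EE[f(Z)h(Z)]$ and $\|h\|_2:=\|h(Z)\|_2$, and we call $h$ centered if $\EE[h(Z)]=0$.
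\end{remark}

\section{Main result}\label{sec:main}

\cite{Carter} proved that $\Delta(\mathscr P,\mathscr Q)\leq C_R\,m\log m/\sqrt N$ and compared $\mathscr Q$ with $\widetilde{\mathscr Q}$ and $\mathscr Q^\star$. \cite{Ouimet} removed the logarithm with a local limit theorem. In both papers, counts are turned into continuous data by adding uniform noise, and recovered by rounding.

The closest lower bounds concern density estimation and white noise. \cite{BZ} showed that the equivalence theorem of \cite{Nussbaum} fails at H\"older smoothness $1/2$. \cite{RSH} found the order of both deficiencies for smoothness in $(1/2,1]$, using a coupling related to that of \cite{BCLZ} for the upper bound. \cite{Vuursteen} proved a nonequivalence result for high-dimensional multinomial and Gaussian models. These results do not identify the leading constant, nor the limit of the distance when equivalence begins to fail. In the one-parameter setting, \cite{Mammen} identified an asymptotically optimal local approximation of an exponential family by a homoscedastic Gaussian experiment.

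To state our result, define
\begin{equation}\label{eq:constants}
\rho:=\max_{u>0}\frac{u^3/6}{e^u-1-u}\approx 0.3048,\qquad
\kappa:=\sqrt{\frac{1-\rho}{6}}\approx0.3404,\qquad
s_\star:=\frac{R+1}{4\sqrt R}\cdot\frac{d}{\sqrt N}.
\end{equation}
The maximum is attained at a single point $u=J^2$, where $J\approx1.466$.

\begin{theorem}[Asymptotically exact deficiencies]\label{thm:main}
Let $\mathscr E$ and $\mathscr F$ be two of the experiments in \eqref{eq:experiments}, with indices $\gamma_1\neq\gamma_2$, and put $g:=|\gamma_1-\gamma_2|$. Along every sequence of triples $(N,d,R)$ such that
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \frac{N}{Rd}\to\infty,\qquad \liminf R>1,
\end{equation}
we have
\begin{equation}\label{eq:main}
\delta(\mathscr E,\mathscr F)=(1+\oo(1))\,\Psi(g\kappa s_\star).
\end{equation}
In particular, under \eqref{eq:regime},
\[
\Delta(\mathscr P,\mathscr Q)\sim 2\Phi\Big(\frac{\kappa(R+1)\,d}{4\sqrt{RN}}\Big)-1,\qquad
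\Delta(\mathscr P,\mathscr Q^\star)\sim 2\Phi\Big(\frac{\kappa(R+1)\,d}{8\sqrt{RN}}\Big)-1.
\]
\end{theorem}

The second condition in \eqref{eq:regime} says that all expected counts tend to infinity. The error in \eqref{eq:main} is relative, and $d$ may grow arbitrarily slowly. The theorem thus gives the leading constant when $s_\star\to0$, a limit in $(0,1)$ when $s_\star$ has a finite positive limit, and the limit $1$ when $s_\star\to\infty$.

We now describe a kernel that attains \eqref{eq:main}. Lemma~\ref{lem:independent} lets us replace $\mathscr P$ and $\mathscr Q$ by $\widetilde{\mathscr P}$ and $\widetilde{\mathscr Q}$, so we work one cell at a time. Let $\tau(y):=\mathrm{sgn}(4y+1)\sqrt{|4y+1|}$. Up to a factor $2$, this is the mean-matching root transformation of \cite{BCZZZ}. The following kernels lead to the square-root scale and back:
\begin{itemize}
\item $A_0$ multiplies by $2$, and $B_0$ divides by $2$;
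\item $A_3$ applies $\tau$, and $B_3$ applies $\tau^{-1}$;
\item $A_1$ adds two independent $\mathrm{Uniform}(-\frac12,\frac12)$ variables and then applies $\tau$, while $B_1$ applies $\tau^{-1}$ and then rounds to the nearest nonnegative integer.
\end{itemize}
For $a\in\R$ and $c>0$, let $T_{a,c}$ be the compensated jump
\begin{equation}\label{eq:jump}
x\mapsto x+a\,(I-\pi(x)),\qquad I\sim\mathrm{Bernoulli}(\pi(x)),\qquad \pi(x):=\frac{c}{\max\{x,c\}}.
\end{equation}
The asymptotically optimal kernel applies
\begin{equation}\label{eq:kernel}
B_{\gamma_2}\circ T_{\omega J,\;g\rho/J^3}\circ A_{\gamma_1},\qquad \omega:=\mathrm{sgn}(\gamma_1-\gamma_2),
\end{equation}
independently to each coordinate. For example, to pass from $\widetilde{\mathscr P}$ to $\widetilde{\mathscr Q}$, a count $K_i$ is lowered by about $1.466\sqrt{K_i}$ with probability about $0.097/\sqrt{K_i}$. The jumps remove part of the skewness, at the price of errors in the other cumulants. If they are left out, the calculation in Section~\ref{sec:proofs} gives $1/\sqrt6\approx0.4082$ in place of $\kappa$.

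\section{Applications}\label{sec:applications}

\subsection{The best constant in the deficiency bound}

The first corollary shows how far Theorem 3.2 of \cite{Ouimet} can be improved. For large $d$, the answer is the same whether the bound is required for every $N$ or only as $N\to\infty$.

\begin{corollary}\label{cor:constant}
Fix $R>1$ and let
\[
C_R^\star:=\frac{\kappa}{2\sqrt{2\pi}}\Big(\sqrt R+\frac1{\sqrt R}\Big)\approx0.0679\,\Big(\sqrt R+\frac1{\sqrt R}\Big).
\]
Then
\[
\lim_{d\to\infty}\ \liminf_{N\to\infty}\frac{\sqrt N}{d}\,\Delta(\mathscr P,\mathscr Q)
=\lim_{d\to\infty}\ \sup_{N\geq1}\frac{\sqrt N}{d}\,\Delta(\mathscr P,\mathscr Q)=C_R^\star.
\]
The same holds for $\Delta(\mathscr P,\mathscr Q^\star)$ with $C_R^\star/2$, and for $\Delta(\mathscr Q,\mathscr Q^\star)$ with $3C_R^\star/2$.
\end{corollary}

\begin{proof}
We have $\Psi(t)\leq t/\sqrt{2\pi}$, with asymptotic equality as $t\to0$. Let $N=N(d)$. By Theorem~\ref{thm:main}, the ratio $\sqrt N\Delta(\mathscr P,\mathscr Q)/d$ tends to $C_R^\star$ if $N/d^2\to\infty$, and its limit superior is at most $C_R^\star$ if $N/d\to\infty$. If $N=\OO(d)$, it tends to $0$ because $\Delta\leq1$. These three facts give both limits. The other two pairs differ only in the value of $g$.
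\end{proof}

\subsection{The sample size needed for a given accuracy}

\begin{corollary}
Fix $R>1$ and $\alpha\in(0,1)$. Let $N_\alpha(\mathscr F)$ be the least $N_0$ such that $\Delta(\mathscr P,\mathscr F)\leq\alpha$ for all $N\geq N_0$. Then, as $d\to\infty$,
\[
N_\alpha(\mathscr Q)\sim 4N_\alpha(\mathscr Q^\star)\sim
\frac{\kappa^2(R+1)^2}{16R\,\{\Phi^{-1}((1+\alpha)/2)\}^2}\;d^2.
\]
\end{corollary}

\begin{proof}
For each $c>0$, \eqref{eq:main} holds along every sequence with $N\geq cd^2$, hence uniformly in that range. Since $\Psi$ is continuous and strictly increasing, it remains to solve $\Psi(g\kappa s_\star)=\alpha$ for $N$.
\end{proof}

Thus the normal experiment that matches the multinomial mean and covariance needs four times as many trials as the variance-stabilized one.

\subsection{Density estimation and Gaussian white noise}

Let $\mathcal H_{m,R}$ be the set of probability densities $f$ on $[0,1]$ that are constant on each of $m$ equal bins and satisfy $\max f\leq R\min f$. In the experiment $\mathscr D$ we observe $N$ independent draws from $f\in\mathcal H_{m,R}$. In the experiment $\mathscr W$ we observe ${\rm d}Y_t=2\sqrt{f(t)}\,{\rm d}t+N^{-1/2}\,{\rm d}B_t$ on $[0,1]$, where $(B_t)$ is a Brownian motion.

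\begin{corollary}
Under \eqref{eq:regime}, both $\delta(\mathscr D,\mathscr W)$ and $\delta(\mathscr W,\mathscr D)$ are asymptotic to $\Psi(\kappa s_\star)$.
\end{corollary}

\begin{proof}
Write $f=mp_i$ on the $i$th bin. The bin counts are sufficient in $\mathscr D$ and form the experiment $\mathscr P$. The increments of $Y$ over the bins are sufficient in $\mathscr W$, and after multiplication by $\sqrt{Nm}/2$ they form $\mathscr Q^\star$.
\end{proof}

\subsection{Further questions}

Theorem~\ref{thm:main} does not give the leading constant for a fixed $d$, because the proof uses a central limit theorem across the cells. We also leave open the case $R\to1$, and the exact distance between density estimation and white noise over H\"older balls.

\section{Proofs}\label{sec:proofs}

We have $\Psi(g\kappa s_\star)\asymp\min\{1,s_\star\}$, and \eqref{eq:regime} implies $\sqrt{d/N}=\oo(\min\{1,s_\star\})$. By Lemma~\ref{lem:independent} and the triangle inequality, it is enough to treat $\mathscr Q^\star$, $\widetilde{\mathscr P}$ and $\widetilde{\mathscr Q}$. Their laws are $\bigotimes_iE^\gamma_{\theta_i}$, where $\theta_i:=2\sqrt{Np_i}$ and
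\[
E^0_\theta:=\mathrm{Normal}(\sqrt\lambda,1/4),\quad
E^1_\theta:=\mathrm{Poisson}(\lambda),\quad
E^3_\theta:=\mathrm{Normal}(\lambda,\lambda),\qquad \lambda:=\theta^2/4.
\]
We pass to subsequences whenever convenient. In particular, we assume that $s_\star$ is bounded or tends to infinity. Throughout, we write
\[
H(z):=z^3-3z,\qquad e_a(z):=e^{az-a^2/2}-1-az.
\]
The Hellinger distance means the $L^2$ distance between square roots of densities. It dominates the total variation distance, and its square is subadditive over products.

Let $h$ be a centered $C^1$ function such that $h$ and $h'$ grow at most exponentially, and put $\ell:=(\log\theta)^{2/3}$. We say that a family of laws $(\mu_\theta)$ on $\R$, with densities $f_\theta$, has \emph{tangent} $h$ if, for every fixed $C>0$ and as $\theta\to\infty$,
\begin{equation}\label{eq:tangent}
\begin{aligned}
&f_\theta(\theta+z)=\phi(z)\Big\{1+\frac{h(z)}{\theta}+\OO(\theta^{-3/2})\Big\}\quad\text{uniformly for }|z|\leq C\ell,\\
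&\mu_\theta\{x:|x-\theta|>C\ell\}=\OO(\theta^{-3}).
\end{aligned}
\end{equation}
Since $e^{C\ell}=\theta^{\oo(1)}$ and $e^{-c\ell^2}$ decays faster than any power of $\theta$, this implies
\begin{equation}\label{eq:hellinger}
\int_\R\Big[\sqrt{f_\theta(\theta+z)}-\sqrt{\phi(z)}\Big(1+\frac{h(z)}{2\theta}\Big)\Big]^2{\rm d}z=\OO(\theta^{-3}).
\end{equation}

\begin{lemma}[Local expansions]\label{lem:local}
\leavevmode
\begin{enumerate}
\item[(a)] For $\gamma\in\{0,1,3\}$, the family $(A_\gamma E^\gamma_\theta)$ has tangent $-\gamma H/6$. The Hellinger distance between $B_\gamma A_\gamma E^\gamma_\theta$ and $E^\gamma_\theta$ is $\OO(\theta^{-3/2})$.
\item[(b)] If $(\mu_\theta)$ has tangent $h$, then $(T_{a,c}\mu_\theta)$ has tangent $h+c\,e_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $\gamma=0$ is immediate. For the others, put $w:=(y-\lambda)/\sqrt\lambda$. If $\tau(y)=\theta+z$ with $|z|\leq C\ell$, then $w=z+(z^2-1)/(2\theta)$, and so
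\begin{equation}\label{eq:change}
\phi(w)\,\frac{{\rm d}w}{{\rm d}z}=\phi(z)\Big\{1-\frac{H(z)}{2\theta}+\OO(\ell^6\theta^{-2})\Big\}.
\end{equation}
Together with the normal tail bound, this settles $\gamma=3$, since $B_3A_3$ is the identity.

For $\gamma=1$, let $q(y):=\lambda^{-1/2}\phi(w)\{1+H(w)/(3\theta)\}$. By Stirling's formula, the Poisson probability of an integer $y$ with $w=\OO(\ell)$ is $q(y)\{1+\OO(\ell^6\theta^{-2})\}$. This is the one-cell counterpart of Theorem 2.1 of \cite{Ouimet}. In the same range, $q''=\OO(\ell^2\theta^{-2}q)$, and $q$ varies by a bounded factor on unit intervals.

Adding two uniform variables interpolates the probabilities linearly, so the resulting density is $q(y)\{1+\OO(\theta^{-3/2})\}$. By \eqref{eq:change}, the tangent is $H/3-H/2=-H/6$. Rounding integrates the interpolated density over unit intervals centered at the integers. It therefore returns the Poisson probabilities in this range up to a factor $1+\OO(\theta^{-3/2})$. Chernoff's inequality bounds all the tails by $\OO(\theta^{-3})$.

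(b) The kernel preserves absolute continuity and moves points by at most $|a|$. Hence the tail condition persists, and only the points $x=\theta+\OO(\ell)$ matter for the first line of \eqref{eq:tangent}. For those points, $\pi(x)=c/\theta+\OO(\ell\theta^{-2})$, and both branches of \eqref{eq:jump} have derivative $1+\OO(\theta^{-2})$. The branch $I=0$ contributes
\[
\phi(z)\Big\{1+\frac{h(z)-c-caz}{\theta}+\OO(\theta^{-3/2})\Big\}
\]
to the density at $\theta+z$. The branch $I=1$ contributes $\phi(z)\{c\,e^{az-a^2/2}/\theta+\OO(\theta^{-3/2})\}$. Their sum has the required form.
\end{proof}

The next lemma explains the constants in \eqref{eq:constants}. It says that $6\kappa$ is the distance from $H$ to the convex cone generated by the functions $e_a$, and that the nearest point uses a single jump size. Its last assertion is what drives the lower bound.

\begin{lemma}\label{lem:projection}
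The function $r:=H-6\rho J^{-3}e_J$ is centered, and
\[
\|r\|_2^2=\langle r,H\rangle=36\kappa^2,\qquad \EE[r(Z+a)]\leq0\quad\text{for all }a\in\R.
\]
\end{lemma}

\begin{proof}
Both $H$ and $e_J$ are centered. We have $\|H\|_2^2=6$, $\langle H,e_J\rangle=J^3$ and $\|e_J\|_2^2=e^{J^2}-1-J^2=J^6/(6\rho)$. Hence $\langle r,e_J\rangle=0$ and $\|r\|_2^2=\langle r,H\rangle=6-6\rho$. With $u:=Ja$,
\[
\EE[r(Z+a)]=J^{-3}\big\{u^3-6\rho\,(e^u-1-u)\big\}.
\]
This is nonpositive for $u\leq0$ because $e^u\geq1+u$, and for $u>0$ by the definition of $\rho$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
There is nothing to prove if $s_\star\to\infty$, so let $s_\star$ be bounded. Take any sequence $\bb p\in\Theta_R$, and put $\eps_i:=1/\theta_i$ and $s^2:=\sum_i\eps_i^2$.

With $a:=\min_ip_i$, we have $p_i+Ra^2/p_i\leq(R+1)a$. Summing over $i$ and using $4x\leq(1+x)^2$ gives the Kantorovich inequality $\sum_i1/p_i\leq m^2(R+1)^2/(4R)$. Also, $p_i\geq1/(Rm)$. Therefore
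\begin{equation}\label{eq:kantorovich}
s\leq\frac md\,s_\star,\qquad \max_i\eps_i^2\leq\frac{Rm}{4N}=\OO(s_\star^2/d).
\end{equation}

Let $\mu_\theta:=T_{\omega J,\,g\rho/J^3}A_{\gamma_1}E^{\gamma_1}_\theta$ and $\nu_\theta:=A_{\gamma_2}E^{\gamma_2}_\theta$. By Lemma~\ref{lem:local}(a), the error of the kernel \eqref{eq:kernel} at $\bb p$ is at most
\begin{equation}\label{eq:upper}
\Big\|\bigotimes_i\mu_{\theta_i}-\bigotimes_i\nu_{\theta_i}\Big\|+\oo(s).
\end{equation}
By Lemma~\ref{lem:local}, the tangent of $(\nu_\theta)$ minus that of $(\mu_\theta)$ is
\[
\frac{\gamma_1-\gamma_2}{6}\,H(z)-\frac{g\rho}{J^3}\,e_{\omega J}(z)=\frac g6\,r(\omega z),
\]
which has norm $g\kappa$ by Lemma~\ref{lem:projection}.

If $s=\oo(s_\star)$, then \eqref{eq:hellinger} shows that \eqref{eq:upper} is $\OO(s)=\oo(s_\star)$. If $s\asymp s_\star$, then $\max_i\eps_i=\oo(s)$ by \eqref{eq:kantorovich}. In that case, approximate the two tangents by bounded centered functions and apply Lemma~\ref{lem:products}(a) and (b). This shows that \eqref{eq:upper} equals $\Psi(g\kappa s)+\oo(s)$. In both cases the error is at most $\Psi(g\kappa s_\star)+\oo(s_\star)$. Since the sequence $\bb p$ was arbitrary, the bound is uniform on $\Theta_R$.
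\end{proof}

For translation experiments on $\R^k$, the deficiency can be computed using convolution kernels alone \citep{Torgersen}. Step 1 of the next proof is an approximate version of that principle. It has to accommodate a bounded parameter set, a growing dimension, and the constraint $\sum_ip_i=1$. Because of the constraint, we allow the kernel to know $|\bb\theta|$.

\begin{proposition}\label{prop:lower}
Let $k\to\infty$, and let $\bb\theta^0\in(0,\infty)^k$ have $\max_i\theta_i^0/\min_i\theta_i^0$ bounded. Put $\eps_i:=1/\theta_i^0$, $\eps:=\max_i\eps_i$ and $s^2:=\sum_i\eps_i^2$, and assume that $s$ is bounded. Let
\[
\mathcal B:=\{\bb\theta\in\R^k:\ \max_i|\theta_i-\theta_i^0|\leq\eps^{-3/4}\}.
\]
Suppose that $(\mu_\theta)$ and $(\nu_\theta)$ have tangents $-\gamma_1H/6$ and $-\gamma_2H/6$, with $\gamma_1,\gamma_2,g$ as in Theorem~\ref{thm:main}. Then, for any Markov kernels $T_t$ on $\R^k$ that depend measurably on $t\geq0$,
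\[
D:=\sup_{\bb\theta\in\mathcal B}\Big\|T_{|\bb\theta|}\bigotimes_{i=1}^k\mu_{\theta_i}-\bigotimes_{i=1}^k\nu_{\theta_i}\Big\|\geq\Psi(g\kappa s)-\oo(s).
\]
\end{proposition}

\begin{proof}
We may assume that $s$ converges to some $s_\infty\geq0$. Note that $\eps\asymp s/\sqrt k=\oo(s)$, and that $\theta_i\eps_i\to1$ uniformly on $\mathcal B$. We use the notation $S_h$, $W_h$, $\WW_{h,\bb\theta}$ of Lemma~\ref{lem:products}.

Fix $\eta\in(0,1)$, on which the error terms below may depend. Since $H$ is odd and $\EE[ZH(Z)]=0$, there is an odd $h\in C_c^\infty(\R)$ with $\EE[Zh(Z)]=0$ and $\|h-H\|_2\leq\eta$. Put $h_j:=-\gamma_jh/6$ and $W_j:=W_{h_j}$ for $j=1,2$. By Lemma~\ref{lem:products}(a),
\begin{equation}\label{eq:Dprime}
D':=\sup_{\bb\theta\in\mathcal B}\big\|T_{|\bb\theta|}\WW_{h_1,\bb\theta}-\WW_{h_2,\bb\theta}\big\|\leq D+\eta s+\oo(s).
\end{equation}

\medskip\noindent\emph{Step 1: Reduction to shifts.}
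Let $\bb Z$ be standard normal in $\R^k$. We show that, for any functions $F:\R^k\to[0,1]$ with bounded Lipschitz constants,
\begin{equation}\label{eq:shifts}
D'\geq\EE[F(\bb Z)W_2(\bb Z)]-\sup_{\bb a\in\R^k}\EE[F(\bb Z+\bb a)W_1(\bb Z)]-\oo(s).
\end{equation}

Let $\bb U\in\R^k$ and $\xi\in\R$ be standard normal, with $\bb Z,\bb U,\xi$ independent. Put
\[
L:=\eps^{-2/3},\qquad \bb\theta:=\bb\theta^0+L\bb U,\qquad \bb X:=\bb\theta+\bb Z.
\]
Given these variables, draw $\bb Y$ from $T_{|\bb\theta|}(\bb X,\cdot)$. Since $k=\OO(\eps^{-2})$,
\begin{equation}\label{eq:prior}
\PP(\bb\theta\notin\mathcal B)\leq2k\exp(-\eps^{-1/6}/2)=\OO(\eps^2).
\end{equation}
Write $\bb n(\bb x):=\bb x/|\bb x|$, with $\bb n(\bb 0)$ an arbitrary unit vector, and define the randomized test
\[
\Gamma(\bb y):=F\big(\overline{\bb y}-\bb\theta+\xi\,\bb n(\bb\theta)\big),\qquad
\overline{\bb y}:=\sqrt{|\bb\theta|^2+k}\;\bb n(\bb y).
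\]
Conditioning on $\bb\theta$ and using \eqref{eq:prior}, we obtain
\begin{equation}\label{eq:bayes}
D'\geq\EE[\Gamma(\bb X)W_2(\bb Z)]-\EE[\Gamma(\bb Y)W_1(\bb Z)]-\oo(s).
\end{equation}

For random vectors or scalars, write $V\approx V'$ if $\|\min\{1,|V-V'|\}\|_2=\oo(s)$. The variables $W_j(\bb Z)$ are bounded in $L^2$. A change of this size in the argument of $F$ therefore alters each expectation in \eqref{eq:bayes} by $\oo(s)$.

We need two elementary inequalities. For $\bb x\neq\bb 0$, $\bb z\in\R^k$ and $\zeta:=\bb z\cdot\bb n(\bb x)$,
\begin{equation}\label{eq:geometry}
\begin{aligned}
|\bb n(\bb x+\bb z)-\bb n(\bb x)|&\leq\frac{2|\bb z|}{|\bb x|},\\
\Big||\bb x+\bb z|-\sqrt{|\bb x|^2+k}-\zeta\Big|&\leq\frac{|\zeta|(|\bb z|+\sqrt k)+\big||\bb z|^2-k\big|}{|\bb x|}.
\end{aligned}
\end{equation}
For the second, divide the identity $|\bb x+\bb z|^2-|\bb x|^2-k=2|\bb x|\zeta+|\bb z|^2-k$ by $|\bb x+\bb z|+\sqrt{|\bb x|^2+k}$. This divisor is at least $|\bb x|$ and lies within $|\bb z|+\sqrt k$ of $2|\bb x|$. If $\bb x\in\mathcal B$, then eventually $|\bb x|\geq\sqrt k/(2\eps)$. If moreover $\bb z$ is standard normal, both right-hand sides in \eqref{eq:geometry} are $\OO(\eps)$ in $L^4$.

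Consider the first expectation in \eqref{eq:bayes}. Apply \eqref{eq:geometry} with $\bb x=\bb\theta$ and $\bb z=\bb Z$, so that $\zeta=\bb Z\cdot\bb n(\bb\theta)$. It gives
\[
\overline{\bb X}=\bb X-\big(|\bb X|-\sqrt{|\bb\theta|^2+k}\big)\bb n(\bb X)\approx\bb X-\zeta\,\bb n(\bb\theta).
\]
The argument of $F$ in $\Gamma(\bb X)$ is thus $\approx\bb Z':=\bb Z+(\xi-\zeta)\bb n(\bb\theta)$, which is standard normal. Lemma~\ref{lem:products}(d), applied conditionally on $\bb\theta$, lets us replace $W_2(\bb Z)$ by $W_2(\bb Z')$. Hence
\begin{equation}\label{eq:target}
\EE[\Gamma(\bb X)W_2(\bb Z)]=\EE[F(\bb Z)W_2(\bb Z)]+\oo(s).
\end{equation}

For the second expectation, put
\[
\sigma:=\frac{L}{\sqrt{1+L^2}},\qquad \bb G:=\frac{L\bb Z-\bb U}{\sqrt{1+L^2}},\qquad \bb M:=\bb\theta^0+\sigma^2(\bb X-\bb\theta^0).
\]
Then $\bb G$ is standard normal and independent of $\bb X$, and $\bb\theta=\bb M-\sigma\bb G$. The bound \eqref{eq:prior} also holds for $\bb M$. Since $(1-\sigma)\sqrt k\leq\eps^{4/3}\sqrt k=\oo(s)$, we have $\bb\theta\approx\bb M-\bb G$. Let
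\[
\zeta':=\bb G\cdot\bb n(\bb M),\qquad \bb G^\perp:=\bb G-\zeta'\,\bb n(\bb M),\qquad \bb G':=\bb G^\perp+\xi\,\bb n(\bb M).
\]
The variables $\bb X$, $\zeta'$ and $\bb G'$ are independent, and the last two are standard normal. By \eqref{eq:geometry} with $\bb x=\bb M$,
\[
\xi\,\bb n(\bb\theta)\approx\xi\,\bb n(\bb M),\qquad
\zeta'\approx\sqrt{|\bb M|^2+k}-|\bb M-\bb G|\approx\sqrt{|\bb M|^2+k}-|\bb\theta|.
\]
The argument of $F$ in $\Gamma(\bb Y)$ is therefore $\approx\bb G'+\bb a(\bb X,|\bb\theta|,\bb Y)$, where
\[
\bb a(\bb X,t,\bb y):=\sqrt{t^2+k}\;\bb n(\bb y)-\bb M+\big(\sqrt{|\bb M|^2+k}-t\big)\bb n(\bb M).
\]
The pairs $(Z_i,G_i)$ have correlation $\sigma\to1$. So Lemma~\ref{lem:products}(d) lets us replace $W_1(\bb Z)$ first by $W_1(\bb G)$ and then by $W_1(\bb G')$. With $\Lambda(\bb X,t,\bb G'):=\int F(\bb G'+\bb a(\bb X,t,\bb y))\,T_t(\bb X,{\rm d}\bb y)\in[0,1]$, we get
\begin{equation}\label{eq:source}
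\EE[\Gamma(\bb Y)W_1(\bb Z)]=\EE[\Lambda(\bb X,|\bb\theta|,\bb G')\,W_1(\bb G')]+\oo(s).
\end{equation}

It remains to show that $|\bb\theta|$ carries almost no information about $\bb G'$. With $b:=|\bb M|/\sigma$,
\[
|\bb\theta|^2=\sigma^2\{(b-\zeta')^2+|\bb G^\perp|^2\}.
\]
The variable $(b-Z)^2$ has density $\{\phi(\sqrt x-b)+\phi(\sqrt x+b)\}/(2\sqrt x)$ for $x>0$. The part of this density on $[b^2/4,\infty)$ is a function of total variation $\OO(1/b)$, and the remaining mass is $\OO(1/b)$. Translating this law by $y$ thus moves it by $\OO((1+|y|)/b)$ in total variation distance.

Now put $\tilde t:=\sigma\{(b-\zeta')^2+k\}^{1/2}$ and condition on $(\bb X,\bb G')$, which determines $\bb G^\perp$. Replacing $|\bb\theta|$ by $\tilde t$ in \eqref{eq:source} costs at most a constant times
\[
\EE\Big[W_1(\bb G')\min\Big\{1,\frac{1+\big||\bb G^\perp|^2-k\big|}{|\bb M|}\Big\}\Big]=\OO(\eps),
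\]
by the Cauchy--Schwarz inequality. Since $(\bb X,\tilde t)$ is independent of $\bb G'$, the resulting expectation is at most the supremum in \eqref{eq:shifts}. Together with \eqref{eq:bayes} and \eqref{eq:target}, this proves \eqref{eq:shifts}.

\medskip\noindent\emph{Step 2: Choice of the test.}
Let $v_0$ be the function of Lemma~\ref{lem:test}, and put $v(z):=v_0(\omega z)$. Since $h$ is odd,
\begin{equation}\label{eq:correlation}
\langle v,h_2-h_1\rangle=\frac g6\langle v_0,h\rangle\geq g\,(\kappa-\eta/3).
\end{equation}
Put $x_0:=s_\infty\langle v,h_1+h_2\rangle/2$ and $\chi(x):=\Phi((x-x_0)/\eta)$. Choose $\bb a^*\in\R^k$ that maximizes $\bb a\mapsto\EE[\chi(S_v(\bb Z+\bb a))W_1(\bb Z)]$ to within $s/k$. The function $F(\bb z):=\chi(S_v(\bb z+\bb a^*))$ has a bounded Lipschitz constant, so \eqref{eq:shifts} gives
\begin{equation}\label{eq:recentred}
D'\geq\EE\big[\chi(S_v(\bb Z+\bb a^*))\,\{W_2(\bb Z)-W_1(\bb Z)\}\big]-\oo(s).
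\end{equation}

We claim that $V:=S_v(\bb Z+\bb a^*)-S_v(\bb Z)$ tends to $0$ in $L^2$. Put $\alpha_i:=\min\{|a_i^*|,1\}$ and $\beta:=k^{-1/2}\sum_i\alpha_i^2$. The increments $v(Z_i+a_i^*)-v(Z_i)$ are $\OO(\alpha_i)$. By Lemma~\ref{lem:test}, their means lie between $-C\alpha_i^2$ and $-c\alpha_i^2$.

Let $\PP_1$ be the probability with density $W_1(\bb Z)$. Under $\PP_1$ the increments are still independent, and their means change by at most $\OO(\eps\alpha_i)\leq c\alpha_i^2/2+\OO(\eps^2)$. Since $\eps_i/s\asymp k^{-1/2}$ and $\eps^2=\OO(1/k)$, there is $c'>0$ such that
\[
\EE_1[V]\leq-c'\beta+\OO(k^{-1/2}),\qquad \mathrm{Var}_1(V)=\OO(\beta/\sqrt k).
\]
Suppose that $\beta\geq\beta_0>0$ along a subsequence. Chebyshev's inequality then gives $\PP_1(V\leq-c'\beta_0/2)\to1$. The variables $S_v(\bb Z)$ are tight under $\PP_1$, and $\chi$ is bounded, continuous and strictly increasing. Hence, along this subsequence,
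\[
\limsup\ \EE_1\big[\chi(S_v(\bb Z)+V)-\chi(S_v(\bb Z))\big]<0.
\]
This contradicts the choice of $\bb a^*$, as we see by comparing it with $\bb a=\bb 0$. So $\beta\to0$. The claim follows, because $\EE[V]=\OO(\beta)$ and $\mathrm{Var}(V)=\OO(\beta/\sqrt k)$.

Since $\|W_2(\bb Z)-W_1(\bb Z)\|_2=\OO(s)$, the claim allows us to remove $\bb a^*$ from \eqref{eq:recentred} at a cost of $\oo(s)$. We now use Lemma~\ref{lem:products}(c) and the identity $\EE[\chi(Z+x)]=\Phi((x-x_0)/\sqrt{1+\eta^2})$. By the choice of $x_0$, they give
\[
D'\geq\Psi\Big(\frac{s\,\langle v,h_2-h_1\rangle}{\sqrt{1+\eta^2}}\Big)-\oo(s).
\]
Combine this with \eqref{eq:Dprime} and \eqref{eq:correlation}. Since $\Psi$ is Lipschitz and $\eta$ is arbitrary, the proposition follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may assume that $R$ is bounded or tends to infinity. Fix $\eta>0$ so small that $R':=(1-\eta)R$ is eventually larger than $1$. Let $\bb p^0$ have $\lfloor m/2\rfloor$ small cells of equal probability, and let each of the other cells be $R'$ times as probable. Put
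\[
j:=\begin{cases}\lfloor(1-\eta)m/2\rfloor,&\text{if $s_\star$ is bounded},\\
\lfloor N/(\eta Rm)\rfloor,&\text{if }s_\star\to\infty.\end{cases}
\]
By \eqref{eq:regime}, $j\to\infty$. In the second case, $j=\oo(m)$.

Declare $j$ of the small cells to be \emph{active}. If $R$ is bounded, declare $j$ of the large cells to be active as well. Number the active cells $1,\dots,k$, and put $\theta_i^0:=2\sqrt{Np_i^0}$ for $i\leq k$. These numbers have bounded ratios. In all cases,
\begin{equation}\label{eq:active}
s^2=\sum_{i=1}^k\frac1{4Np_i^0}\sim\frac{jm\,(R'+1)^2}{8NR'},
\end{equation}
which is bounded. Thus $\bb\theta^0$ satisfies the assumptions of Proposition~\ref{prop:lower}.

For $\bb\theta\in\mathcal B$, define a probability vector $\bb p$ by
\[
p_i:=\frac{\theta_i^2}{4N}\quad(i\leq k),\qquad
p_i:=p_i^0\,\frac{4N-|\bb\theta|^2}{4N-|\bb\theta^0|^2}\quad(i>k).
\]
The total mass of the inactive cells under $\bb p^0$ is bounded away from zero. Hence $p_i/p_i^0\to1$ uniformly in $i$ and $\bb\theta$, and eventually $\bb p\in\Theta_R$ for all $\bb\theta\in\mathcal B$. The law of the inactive observations depends on $\bb\theta$ only through $|\bb\theta|$.

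Take a kernel $T$ from $\mathscr E$ to $\mathscr F$ whose error is at most $\delta(\mathscr E,\mathscr F)+s/k$. For $t^2<4N$, define a kernel $T_t$ on $\R^k$ by the following steps:
\begin{enumerate}
\item apply $B_{\gamma_1}$ to each coordinate;
\item append inactive observations, simulated from their law in $\mathscr E$ when $|\bb\theta|=t$;
\item apply $T$, keep the active coordinates, and apply $A_{\gamma_2}$ to each of them.
\end{enumerate}
For other values of $t$, let $T_t$ be the identity. We use Proposition~\ref{prop:lower} with $\mu_\theta=A_{\gamma_1}E^{\gamma_1}_\theta$ and $\nu_\theta=A_{\gamma_2}E^{\gamma_2}_\theta$. Lemma~\ref{lem:local}(a) gives $D\leq\delta(\mathscr E,\mathscr F)+\oo(s)$, and therefore
\[
\delta(\mathscr E,\mathscr F)\geq\Psi(g\kappa s)-\oo(s).
\]

If $s_\star$ is bounded, \eqref{eq:active} gives $s\asymp s_\star$ and $s\geq(1-\eta-\oo(1))s_\star$. The concavity of $\Psi$ then yields $\delta(\mathscr E,\mathscr F)\geq(1-\eta-\oo(1))\Psi(g\kappa s_\star)$. If $s_\star\to\infty$, \eqref{eq:active} gives $\liminf s^2\geq(1-\eta)/(8\eta)$, which is arbitrarily large for small $\eta$. In both cases we conclude by letting $\eta\to0$.
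\end{proof}

\appendix
\section{Technical lemmas}

The first lemma removes the dependence between the cells. Its normal part is from Section 7 of \cite{Carter}. Its discrete part uses the device of hiding artificial observations among real ones, as in \cite{LZ} and \cite{AGSV}. We include the proof because we need a constant that does not depend on $R$.

\begin{lemma}\label{lem:independent}
There is a universal constant $C$ such that $\Delta(\mathscr P,\widetilde{\mathscr P})+\Delta(\mathscr Q,\widetilde{\mathscr Q})\leq C\sqrt{d/N}$.
\end{lemma}

\begin{proof}
We may assume $N\geq4$. Let $\mathscr P_n$ consist of $n$ independent draws from $\bb p$. For $n\geq2$, split them into blocks of sizes $n_1:=\lfloor n/2\rfloor$ and $n_2:=n-n_1$. Draw one point from the empirical law $\widehat{\bb p}$ of the first block, and insert it at a uniformly chosen position in the second block. Given the first block, the enlarged second block has density $(n_2+1)^{-1}\sum_l\widehat p_{x_l}/p_{x_l}$ with respect to $\bb p^{\otimes(n_2+1)}$. This density has variance $(n_2+1)^{-1}\sum_i(\widehat p_i-p_i)^2/p_i$, and the last sum has mean $d/n_1$. In the other direction we simply discard a draw. Hence
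\[
\Delta(\mathscr P_n,\mathscr P_{n+1})\leq\frac12\sqrt{\frac{d}{n_1(n_2+1)}}\leq\frac{\sqrt d}{n}.
\]
It follows that $\Delta(\mathscr P_n,\mathscr P_N)\leq2\sqrt d\,|n-N|/N$ for $n\geq N/2$. For $n<N/2$ this bound is trivial. By sufficiency, $\mathscr P$ is equivalent to $\mathscr P_N$, and $\widetilde{\mathscr P}$ is equivalent to observing $n\sim\mathrm{Poisson}(N)$ and then $\mathscr P_n$. The law of $n$ does not depend on $\bb p$, so averaging over $n$ gives $\Delta(\mathscr P,\widetilde{\mathscr P})\leq2\sqrt{d/N}$.

Next, let $\bb Y$ be the observation in $\mathscr Q$, and let $\xi$ be an independent standard normal variable. Then $\bb Y+\sqrt N\xi\,\bb p$ is distributed as the observation in $\widetilde{\mathscr Q}$. Given $\xi$, this vector and $(1+\xi/\sqrt N)\bb Y$ are normal with the same mean and with proportional covariance matrices of rank $d$. Their distance is $\OO(\sqrt d\,|\xi|/\sqrt N)$, by Pinsker's inequality if $|\xi|\leq\sqrt N/2$ and trivially otherwise. This bounds $\delta(\mathscr Q,\widetilde{\mathscr Q})$. The map $\bb y\mapsto N\bb y/\sum_iy_i$ sends $(1+\xi/\sqrt N)\bb Y$ back to $\bb Y$, which bounds the other deficiency.
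\end{proof}

The second lemma collects the facts on product densities that are used in both halves of the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:products}
Consider a sequence of vectors $(\eps_1,\dots,\eps_k)$ with positive entries such that $s:=(\sum_i\eps_i^2)^{1/2}$ is bounded and $\eps:=\max_i\eps_i=\oo(s)$. Let $\bb Z$ be standard normal in $\R^k$, and let $h,h_1,h_2,v$ be fixed bounded centered functions. Put
\[
S_h(\bb z):=\frac1s\sum_{i=1}^k\eps_ih(z_i),\qquad W_h(\bb z):=\prod_{i=1}^k\{1+\eps_ih(z_i)\}.
\]
For small $\eps$, let $\WW_{h,\bb\theta}$ be the probability law with density $W_h(\cdot-\bb\theta)$ with respect to $\mathrm{Normal}_k(\bb\theta,I_k)$.
\begin{enumerate}
\item[(a)] If $(\mu_\theta)$ has tangent $h_0$ and $\max_i|\theta_i\eps_i-1|\to0$, then
\[
\Big\|\bigotimes_i\mu_{\theta_i}-\WW_{h,\bb\theta}\Big\|\leq s\,\|h-h_0\|_2+\oo(s).
\]
\item[(b)] We have $\|W_h(\bb Z)-1\|_2=\OO(s)$ and $\|\WW_{h_1,\bb\theta}-\WW_{h_2,\bb\theta}\|=\Psi(s\|h_1-h_2\|_2)+\oo(s)$.
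\item[(c)] If $\|v\|_2=1$ and $\chi$ is a fixed bounded continuous function, then
\[
\EE\big[\chi(S_v(\bb Z))\{W_{h_2}(\bb Z)-W_{h_1}(\bb Z)\}\big]
=\EE\big[\chi(Z+s\langle v,h_2\rangle)-\chi(Z+s\langle v,h_1\rangle)\big]+\oo(s).
\]
\item[(d)] Let $h\in C_c^\infty(\R)$ satisfy $\EE[Zh(Z)]=0$. Then $\|W_h(\bb Z)-W_h(\bb Z')\|_2=\oo(s)$ in each of the following cases:
\begin{enumerate}
\item[(i)] the pairs $(Z_i,Z_i')$ are independent and bivariate normal, with standard marginals and a common correlation tending to $1$;
\item[(ii)] $\bb Z'=\bb Z+(\xi-\bb Z\cdot\bb u)\bb u$, where $\xi$ is an independent standard normal variable and $\bb u$ is a unit vector. The bound is uniform in $\bb u$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\sqrt{1+\eps_ih}=1+\eps_ih/2+\OO(\eps_i^2)$. By \eqref{eq:hellinger}, the Hellinger distance between the $i$th factors is at most $\eps_i\{\|h-h_0\|_2/2+\oo(1)\}$, uniformly in $i$. Now sum the squares.

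(b) and (c) We omit the argument $\bb Z$. The terms obtained by expanding the product $W_h$ are orthogonal. Hence $\|W_h-1\|_2=\OO(s)$ and $\|W_h-1-sS_h\|_2=\OO(s^2)$. By Lindeberg's theorem, $(S_v,S_{h_1},S_{h_2})$ converges in law to a centered normal vector whose covariances are the inner products of $v,h_1,h_2$. We may assume that $s\to s_\infty$.

If $s_\infty>0$, then $\log W_h-sS_h+s^2\|h\|_2^2/2\to0$ in probability. The $W_h$ are uniformly integrable. So $\frac12\EE|W_{h_1}-W_{h_2}|$ and $\EE[\chi(S_v)W_h]$ converge to their values in the limiting normal shift model, which are $\Psi(s_\infty\|h_1-h_2\|_2)$ and $\EE[\chi(Z+s_\infty\langle v,h\rangle)]$.

If $s_\infty=0$, we can replace $W_{h_2}-W_{h_1}$ by $sS_{h_2-h_1}$ at a cost of $\OO(s^2)$. By uniform integrability,
\[
\tfrac12\EE|S_{h_2-h_1}|\to\frac{\|h_2-h_1\|_2}{\sqrt{2\pi}},\qquad
\EE[\chi(S_v)S_{h_2-h_1}]\to\langle v,h_2-h_1\rangle\,\EE[Z\chi(Z)].
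\]
These limits are the derivatives at $s=0$ of the main terms in (b) and (c).

(d) In case (i), the squared norm equals
\[
2\prod_i\big(1+\eps_i^2\|h\|_2^2\big)-2\prod_i\big(1+\eps_i^2\,\EE[h(Z_1)h(Z_1')]\big),
\]
which is $\oo(s^2)$ because $\EE[h(Z_1)h(Z_1')]\to\|h\|_2^2$. In case (ii), the Gaussian Poincar\'e inequality in the direction $\bb u$ bounds the squared norm by
\[
2\,\EE\Big[\Big(\sum_iu_i\eps_ih'(Z_i)\prod_{l\neq i}\{1+\eps_lh(Z_l)\}\Big)^2\Big].
\]
The diagonal terms contribute $\OO(\eps^2)$. Since $\EE[h'(Z)]=\EE[Zh(Z)]=0$, the term with indices $i\neq j$ is $\OO(|u_iu_j|\eps_i^2\eps_j^2)$. These terms sum to $\OO(\eps^2s^2)$. The total is $\OO(\eps^2)=\oo(s^2)$.
\end{proof}

The last lemma turns the function $r$ of Lemma~\ref{lem:projection} into a bounded function whose mean is strictly lowered by every nonzero shift. It is used in Step 2 of the proof of Proposition~\ref{prop:lower}.

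\begin{lemma}\label{lem:test}
For each $\eta>0$, there are a bounded centered Lipschitz function $v_0$ and constants $c,C>0$ such that $\|v_0\|_2=1$, $\langle v_0,H\rangle\geq6\kappa-\eta$, and
\[
-C\min\{a^2,1\}\leq\EE[v_0(Z+a)]\leq-c\min\{a^2,1\}\qquad\text{for all }a\in\R.
\]
\end{lemma}

\begin{proof}
For $t>0$, let $f(z):=r(z)-t(z^2-1)$ and $\psi(a):=\EE[f(Z+a)]$. By Lemma~\ref{lem:projection}, $\psi(0)=0$ and $\psi(a)\leq-ta^2$. By the same lemma, we can fix $t$ so small that $\langle f,H\rangle/\|f\|_2>6\kappa-\eta$.

The function $f$ tends to $-\infty$ at both ends of the line, because the cubic term dominates on the left and the exponential term dominates on the right. Hence $f_n:=\max\{f,-n\}$ is Lipschitz and equals $-n$ outside a compact set. Let $\psi_n(a):=\EE[f_n(Z+a)]$. Since $\|f_n-f\|_2\to0$, the functions $\psi_n$ converge to $\psi$ in $C^2$ on compact sets. Also, there is $a_0$ such that $\psi_n(a)\leq\psi_2(a)\leq-1$ for all $|a|\geq a_0$ and $n\geq2$.

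It follows that, for large $n$, the function $\psi_n$ has a unique global maximizer $a_n$, with $\psi_n''(a_n)<0$, $a_n\to0$ and $\psi_n(a_n)\to0$. The function $f_n(\cdot+a_n)-\psi_n(a_n)$ is thus centered and satisfies the two-sided bound of the lemma. By dominated convergence, it tends to $f$ in $\|\cdot\|_2$. For large $n$, we obtain $v_0$ by dividing it by its norm.
\end{proof}

\end{document}
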